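\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dataset}{\mathcal{D}}
\DeclareMathOperator{\fil}{fill}
\DeclareMathOperator{\chull}{conv}

\newtheorem*{thma}{Theorem A}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{alg}{Algorithm}
\numberwithin{equation}{section}
\numberwithin{alg}{section}

\title{Soft alpha complexes and the Hodge spectrum of kernel density estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \cite{CC,CD}, transport maps were used to describe the shape of a kernel density estimator independently of the embedding dimension. We show that for Gaussian kernels, the transport map determines a weighted simplicial complex on the data, with no cutoff or choice of landmarks, and we prove a spectral nerve theorem for it. In each degree $k$, the small eigenvalues of its Laplacian agree with the normalized eigenvalues of the Witten Laplacian of the density up to a factor of $(k+2)^2R^{2k+2}$, where $R\geq1$ bounds the radius of the data in units of the bandwidth. The dimension, the number of points and the weights do not enter. We deduce an Arrhenius law which is uniform in the dimension and sample size: for fixed $k$ and $R$, the spectra of high integer powers of the density recover the bar lengths of its real super-level persistent homology. For large samples, the spectrum of the complex also survives bounded, nearly orthogonal noise which can erase the barcode.
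\end{abstract}

\section{Introduction}

Suppose that $\dataset=\{x_i\}_{i=1}^N\subset\R^d$ is a point cloud, possibly with repetitions, carrying weights $a_i>0$ that sum to one. Its Gaussian kernel density estimator at bandwidth $h$ is the probability density
\begin{equation}\label{eq:kde}
f(x)=\sum_i g_i(x),\qquad g_i(x)=a_i(2\pi h^2)^{-d/2}e^{-|x-x_i|^2/2h^2}.
\end{equation}
E.~Carlsson and J.~Carlsson \cite{CC} showed that the super-level sets of $\psi=\log f$ are homotopy equivalent to those of a conjugate function $\psi^c$ on the convex hull of the data. The equivalence is induced by the transport map
\begin{equation}\label{eq:transport}
T(x)=\sum_i p_i(x)x_i,\qquad p_i=g_i/f.
\end{equation}
Carlsson and DePaul \cite{CD} identified the underlying principle as the $c$-convexity of $\psi$, and proved a version for cosine kernels on the sphere. A version for the Kullback--Leibler divergence followed in \cite{CC2}.

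These theorems compare one continuous space with another. A finite complex is extracted afterwards, using a density cutoff and a set of landmarks, and it is noted in \cite{CD} that uneven density makes the cutoff hard to choose. One would like a finite complex which is canonically attached to $f$, in the way that the alpha complex is attached to a union of balls \cite{Ed}, together with a nerve theorem whose constants involve neither $d$ nor $N$.

We prove such a theorem at the level of Hodge theory. Let $d^*$ be the adjoint of the exterior derivative with respect to $f\,dx$. The \emph{Witten Laplacian} \cite{Wi} is $d^*d+dd^*$, and its nonzero spectrum is determined by that of $d^*d$. Since $\R^d$ is contractible, the only harmonic forms are constants. The shape of the data appears instead through exponentially small eigenvalues, which represent approximate cohomology classes. Let $\lambda_{k,j}$ be $h^2/(k+1)$ times the $j$th smallest positive eigenvalue of $d^*d$ on $k$-forms.

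\subsection{Soft alpha complexes}

The coefficients $p_i$ in \eqref{eq:transport} are smoothed indicator functions of weighted Voronoi cells. We weight each subset $\sigma\subset\{1,\dots,N\}$ by the mass of the corresponding intersection,
\begin{equation}\label{eq:weights}
w(\sigma)=\int f_\sigma\,dx,\qquad f_\sigma=f\prod_{i\in\sigma}p_i,
\end{equation}
and call the resulting weighted simplicial complex the \emph{soft alpha complex}. Let $\mu_{k,j}$ be the $j$th smallest positive eigenvalue of the matrix $\delta^*\delta$ on its $k$-cochains. Eigenvalues that do not exist are taken to be $+\infty$. With $\log^+=\max(\log,0)$, define
\[
L_{k,j}(f)=\log^+(1/\lambda_{k,j}),\qquad M_{k,j}(f)=\log^+(1/\mu_{k,j}).
\]

Let $\ell_{k,j}(\psi)$ be the length of the $j$th longest finite bar in the degree $k$ super-level persistent homology of $\psi$ over $\R$, or zero if there is none. For a positive integer $\beta$, expanding the product shows that $f^\beta$ is a multiple of a function of the form \eqref{eq:kde}. Its bandwidth is $h/\sqrt\beta$, and its centers are the averages of $\beta$ data points. The following is our main result.

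\begin{thma}
Let $f$ be as in \eqref{eq:kde}, with $\dataset$ contained in a ball of radius $Rh$, where $R\geq1$. The following hold for all $k\geq0$ and $j\geq1$.
\begin{enumerate}
\item The soft alpha complex determines the low spectrum of $f$:
\[|L_{k,j}(f)-M_{k,j}(f)|\leq 2\log\big((k+2)R^{k+1}\big).\]
\item There is an absolute constant $C$ such that for $0<\epsilon\leq1$ and every integer $\beta\geq\exp(C(k+1)^4R^6/\epsilon^2)$,
\[|\beta^{-1}L_{k,j}(f^\beta)-\ell_{k,j}(\psi)|\leq\epsilon.\]
The same holds with $M$ in place of $L$.
\item Let $f'$ have the same weights and bandwidth as $f$, with centers $x_i'$ in a ball of radius $Rh$ in any dimension. Suppose there are numbers $\gamma_i\in[-\gamma,\gamma]$ such that for $i\neq l$,
\[\big|\,|x_i'-x_l'|^2-|x_i-x_l|^2-(\gamma_i+\gamma_l)h^2\,\big|\leq\eta h^2.\]
Then
\[|M_{k,j}(f')-M_{k,j}(f)|\leq(k+1)(k+2)\big(2\eta+3\gamma e^{(8k+21)R^2}\max_i a_i\big).\]
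\end{enumerate}
\end{thma}

The numbers $L_{k,j}$ can be of order $R^2$, while the error in the first item is logarithmic in $R$. The data are not assumed to be separated, generic, or near a manifold.

The first item rests on the observation that the $c$-convexity of $\psi$ makes every $f_\sigma$ with $\sigma\neq\emptyset$ at least as log-concave as a single kernel. This replaces the convexity of intersections in the usual nerve theorem. We can then run the \v{C}ech--de Rham argument \cite{BT} with $L^2$ estimates, and the weights \eqref{eq:weights} make every step of the zig-zag from forms to cochains a contraction. The weights were suggested by the Koszul complex in Skoda's division theorem \cite{Sk}. For the second item, we use the first to localize the Witten Laplacian to a convex set, on which $\psi$ is close to a maximum of boundedly many quadratics.

Spectral comparisons between a manifold and the nerve of a cover were obtained by McGowan \cite{Mc} and Mantuano \cite{Ma}, with constants that depend on the geometry and multiplicity of the cover. Recent convergence results for discrete Hodge Laplacians \cite{Le,LM} concern samples from a fixed manifold as the scale tends to zero. In degree zero, the first item belongs to the family of decomposition theorems for mixtures \cite{MR,GLR,KLV}, and $1-\delta^*\delta$ is the two-stage Gibbs sampler on the components. The relation between Witten eigenvalues and bar lengths is due to Le Peutrec, Nier and Viterbo \cite{LNV}, for a fixed function on a fixed compact manifold. Estimates that are uniform in the dimension are known in degree zero for particular models, such as \cite{DL}. To our knowledge, the comparison in all degrees and the uniformity over all $d$ and $N$ in Theorem A are new.

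\subsection{Application to noisy point clouds}

High-dimensional noise is known to corrupt persistence diagrams \cite{HIKL}. Independent noise vectors $\xi_i$ are typically almost orthogonal to each other and to the signal, so they add roughly $|\xi_i|^2+|\xi_l|^2$ to each squared distance. If their lengths vary, they make the density uneven. The third item says that at a fixed radius, this has a vanishing effect on the soft alpha complex as the individual weights tend to zero. In Example \ref{ex:noise}, such noise removes every finite bar of $\psi$, while the small eigenvalue remains. A similar invariance for doubly stochastic graph Laplacians was found in \cite{LCK}.

\section{Background on Hodge theory and persistence}

We describe eigenvalues in terms of primitives, following \cite{Do}.

\begin{defn}
Let $E$ be a complex of Hilbert spaces with closed, densely defined differential $d$. For exact $\omega\in E^{k+1}$, let $\fil(\omega)=\min\{\|u\|:du=\omega\}$. Define
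\[s_{k,j}(E)=\sup_Z\min_{0\neq\omega\in Z}\fil(\omega)/\|\omega\|,\]
where $Z$ ranges over the $j$-dimensional spaces of exact elements of $E^{k+1}$. If there are none, the value is zero.
\end{defn}

If $d^*d$ has discrete spectrum on $(\ker d)^\perp\subset E^k$, then $s_{k,j}^{-2}$ is its $j$th eigenvalue, by the min-max principle. This applies to \eqref{eq:kde}, because the Witten Laplacian is conjugate to the Euclidean one plus $|\nabla\psi|^2/4$ plus a bounded term, and $|\nabla\psi|\to\infty$. The next lemma is a form of arguments in \cite{Do,GS}.

\begin{lemma}\label{lem:compare}
\begin{enumerate}
\item If all squared norms on $E^k$ and $E^{k+1}$ are changed by factors in an interval $[c,ce^\epsilon]$, then $\log^+ s_{k,j}^2$ changes by at most $\epsilon$. The same holds for $\log s_{k,j}^2$ when it is finite.
\item Let $F$ be a linear map from the exact elements of $E^{k+1}$ to those of $\tilde E^{k+1}$, with
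\[\|F\omega\|\leq c_1\|\omega\|,\qquad \fil(\omega)\leq c_2\fil(F\omega)+c_3\|\omega\|.\]
Then $s_{k,j}(E)\leq c_1c_2\,s_{k,j}(\tilde E)+c_3$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first part is immediate. For the second, any $j$-dimensional $Z$ contains some $\omega\neq0$ with $\fil(F\omega)\leq s_{k,j}(\tilde E)\|F\omega\|$, since either $F$ has a kernel on $Z$, or $F(Z)$ has dimension $j$.
\end{proof}

For an open set $U\subset\R^d$ and a smooth positive function $f$, we write $\Omega(U,f)$ for the complex of forms in $L^2(U,f\,dx)$. The domain of $d$ consists of the forms whose distributional derivative is square integrable. We need the real version of H\"ormander's estimate. It is the Brascamp--Lieb inequality \cite{BL} for $q=1$, and the general case can be found in \cite{JLY}.

\begin{prop}\label{prop:hormander}
Let $U$ be open and convex, and let $\varphi$ be smooth on $U$ with $\nabla^2\varphi\geq I$. For $q\geq1$, every closed $\omega\in\Omega^q(U,e^{-\varphi})$ is exact, and $\fil(\omega)\leq\|\omega\|/\sqrt q$.
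\end{prop}

We also use the stability theorem for persistence \cite{CSGO}, which implies that continuous functions on a closed ball that differ by at most $\epsilon$ have values of $\ell_{k,j}$ that differ by at most $2\epsilon$. Moving a point straight toward its nearest point in a compact convex set $B$ does not increase its distance to any point of $B$. So the super-level sets of a sum or maximum of Gaussians centered in $B$ deformation retract onto their intersections with $B$, and the barcode may be computed there.

\section{The spectral nerve theorem}

This section proves the first two items of Theorem A, which follow from Theorems \ref{thm:nerve} and \ref{thm:bars}.

\subsection{Soft intersections}

We will need to restrict $f$ to convex subsets, and we allow a slightly larger class of kernels at the same time. Let $U\subset\R^d$ be nonempty, open and convex, let $V$ be smooth on $U$ with $\nabla^2V\geq I$, and for $b_i>0$ let
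\begin{equation}\label{eq:general}
f=e^{\Lambda-V},\qquad \Lambda(x)=\log\sum_i b_ie^{x\cdot x_i},\qquad p_i(x)=b_ie^{x\cdot x_i-\Lambda(x)}.
\end{equation}
Rescaling \eqref{eq:kde} so that $h=1$ preserves $\lambda_{k,j}$ and $\mu_{k,j}$, and gives the case $V=|x|^2/2$. The kernels of \cite{CC2} are the case in which $U$ is the open probability simplex and $V$ is the negative entropy. Differentiating gives
\begin{equation}\label{eq:derivs}
\nabla\Lambda=T,\quad \nabla p_i=p_i\,(x_i-T),\quad
\nabla^2\Lambda=\sum_ip_i\,(x_i-T)(x_i-T)^{\top}.
\end{equation}
In particular $\Lambda$ is convex. In the Gaussian case, this is the $c$-convexity of $\psi$ for the cost $c(x,y)=|x-y|^2/2$.

Define $f_\sigma$ and $w(\sigma)$ by \eqref{eq:weights}, integrating over $U$. Let $A(U,f)$ be the real cochain complex of the full simplex on $\{1,\dots,N\}$, with $\|c\|^2=\sum_\sigma w(\sigma)c_\sigma^2$. In agreement with the introduction, set
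\[\lambda_{k,j}^{-1/2}=\sqrt{k+1}\;s_{k,j}(\Omega(U,f)),\qquad \mu_{k,j}^{-1/2}=s_{k,j}(A(U,f)).\]
We write $L_{k,j}(f,U)$ when the domain has to be indicated, rescaling to unit bandwidth if necessary.

\begin{thm}\label{thm:nerve}
Let $f$ be as in \eqref{eq:general}, with the $x_i$ in a ball of radius $R\geq1$, and let $B_k=1+R+\dots+R^k$. Then for all $k\geq0$ and $j\geq1$,
\[\lambda_{k,j}^{-1/2}\leq R^k\mu_{k,j}^{-1/2}+B_k,\qquad
\mu_{k,j}^{-1/2}\leq R^{k+1}\lambda_{k,j}^{-1/2}+B_k.\]
In particular, at most $\binom{N-1}{k+1}$ of the $\lambda_{k,j}$ are less than $B_k^{-2}$.
\end{thm}

The first item of Theorem A follows because $1\leq B_k\leq(k+1)R^k$.

\begin{thm}\label{thm:bars}
There is an absolute constant $C$ with the following property. Let $f$ be as in \eqref{eq:kde}, with $\dataset$ in a ball of radius $Rh$ and $R\geq1$. If $0<\epsilon\leq1$ and $\beta\geq\exp(C(k+1)^4R^6/\epsilon^2)$ is an integer, then for every $j$, both $\beta^{-1}L_{k,j}(f^\beta)$ and $\beta^{-1}M_{k,j}(f^\beta)$ are within $\epsilon$ of $\ell_{k,j}(\psi)$.
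\end{thm}

\begin{remark}\label{rem:two}
Some dependence on $R$ is needed in Theorem \ref{thm:nerve}. For two equally weighted points $\pm R$ on the line with $h=1$, and a standard Gaussian $G$, we have
\[\mu_{0,1}=4w(\{1,2\})=e^{-R^2/2}\,\E[1/\cosh(RG)],\]
which has order $R^{-1}e^{-R^2/2}$. Muckenhoupt's criterion \cite{Mu} shows that $\lambda_{0,1}$ has order $Re^{-R^2/2}$. So the factor $R^{k+1}$ has the correct order for $k=0$.
\end{remark}

\subsection{Proof of Theorem \ref{thm:nerve}}

For $r\geq-1$, let $C^{r,q}$ be the space of alternating families $c=(c_{i_0\dots i_r})$ of $q$-forms on $U$ for which
\[\|c\|^2=\sum_{\dim\sigma=r}\int_U|c_\sigma|^2f_\sigma\,dx\]
is finite, and let $C^{r,q}=0$ for $r<-1$. Thus $C^{-1,q}=\Omega^q(U,f)$. Let $\delta$ be the simplicial coboundary, and let $D=(-1)^{r+1}d$ on $C^{r,q}$, so that $D\delta=-\delta D$. Since $U$ is connected, $A^r=A^r(U,f)$ is the kernel of $D$ in $C^{r,0}$, with the induced norm. We need three lemmas about this double complex.

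\begin{lemma}\label{lem:vertical}
For $\sigma\neq\emptyset$ we have $-\nabla^2\log f_\sigma\geq I$. If $r\geq0$, $q\geq1$, and $c\in C^{r,q}$ satisfies $Dc=0$, then $c=Du$ for some $u$ depending linearly on $c$, with $\|u\|\leq\|c\|/\sqrt q$.
\end{lemma}

\begin{proof}
If $\dim\sigma=r$, then
\begin{equation}\label{eq:logf}
-\log f_\sigma=V+r\Lambda-\sum_{i\in\sigma}(x\cdot x_i+\log b_i),
\end{equation}
and $\Lambda$ is convex. Now take the primitive of least norm in each component, and apply Proposition \ref{prop:hormander}.
\end{proof}

Define operators
\[(Kc)_{i_1\dots i_r}=\sum_ip_i\,c_{ii_1\dots i_r},\qquad \theta=DK+KD,\qquad W_r=K\theta^r.\]
The derivatives of $c$ cancel in $\theta$, leaving
\begin{equation}\label{eq:theta}
(\theta c)_{i_1\dots i_r}=(-1)^r\sum_idp_i\wedge c_{ii_1\dots i_r}.
\end{equation}
Up to sign, the restriction of $W_r$ to $A^r$ is the Whitney map of the partition of unity $\{p_i\}$.

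\begin{lemma}\label{lem:horizontal}
The operators $\delta$ and $K$ have norm at most one. We have $\delta W_0+W_0\delta=1$, and for $r\geq0$, in the sense of distributions,
\begin{equation}\label{eq:star}
DW_r+W_rD=\delta W_{r+1}+W_{r+1}\delta.
\end{equation}
\end{lemma}

\begin{proof}
Since $\sum p_i=1$, we have $\delta K+K\delta=1$. Since $f_{\sigma\cup\{i\}}=p_if_\sigma$ for $i\notin\sigma$, the operator $K$ is the pointwise adjoint of $\delta$. Hence $\|\delta c\|^2+\|Kc\|^2=\|c\|^2$.

As $D^2=K^2=0$, the operator $\theta$ commutes with $D$ and $K$. It also commutes with $\delta$, because
\[\delta\theta-\theta\delta=(\delta K+K\delta)D-D(\delta K+K\delta)=0.\]
Therefore both sides of \eqref{eq:star} equal $\theta^{r+1}$.
\end{proof}

In particular, all finite values of $\mu_{k,j}$ are at most one.

\begin{lemma}\label{lem:whitney}
If $c\in C^{m,q}$ with $m=r$ or $q=0$, then $\|W_rc\|\leq\sqrt{r!}\,R^r\|c\|$.
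\end{lemma}

\begin{proof}
We prove the bound at each point $x$. Let $H$ be $\R^N$ with inner product $\sum_ip_i(x)v(i)v'(i)$, so that $c(x)$ lies in $\bigwedge^{m+1}H\otimes\bigwedge^q\R^d$ with its standard norm. Choose orthonormal coordinates in which $\nabla^2\Lambda(x)$ is diagonal, with entries $\kappa_l$. By \eqref{eq:derivs}, its trace is the variance of a distribution on $\dataset$, so $\sum\kappa_l\leq R^2$. Let $v_l(i)$ be the $l$th coordinate of $x_i-T(x)$. The vectors $v_l\in H$ are orthogonal, and $|v_l|^2=\kappa_l$.

Writing $\iota$ for the interior product, \eqref{eq:derivs} and \eqref{eq:theta} give
\[\theta=\pm\sum_l\iota(v_l)\otimes dx^l\wedge,\qquad
\theta^r=\pm\,r!\sum_{|J|=r}\iota(v_J)\otimes dx^J\wedge,\]
where $v_J=\bigwedge_{l\in J}v_l$ has squared norm $\kappa_J=\prod_{l\in J}\kappa_l$. Put $e=Kc(x)$, so that $|e|\leq|c(x)|$ and $W_rc(x)=\theta^re$. We claim that
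\[|\theta^re|^2\leq(r!)^2\sum_J\kappa_J\,|e|^2.\]
If $q=0$, this holds because the terms for different $J$ are orthogonal. If $m=r$, then $e\in\bigwedge^rH\otimes\bigwedge^q\R^d$, and Bessel's inequality gives $\iota(v_J)e=\sqrt{\kappa_J}\,e_J$ with $\sum|e_J|^2\leq|e|^2$. The claim then follows from Cauchy--Schwarz. Finally, $\sum_J\kappa_J\leq R^{2r}/r!$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nerve}]
Let $\omega\in C^{-1,k+1}$ be closed, and put $u_{-1}=\omega$. For $r=0,\dots,k$, use Lemma \ref{lem:vertical} to find $u_r\in C^{r,k-r}$ with $Du_r=\delta u_{r-1}$. This is possible because $D\delta u_{r-1}=-\delta Du_{r-1}=0$. We have $\|u_r\|\leq\|u_{r-1}\|/\sqrt{k+1-r}$, and so
\begin{equation}\label{eq:ur}
\|u_r\|^2\leq\frac{(k-r)!}{(k+1)!}\|\omega\|^2\leq\frac{\|\omega\|^2}{r!\,(k+1)}.
\end{equation}
The element $c=\delta u_k$ is killed by $D$ and $\delta$, so it is a cocycle in $A^{k+1}$. It depends linearly on $\omega$, and $\|c\|\leq\|\omega\|/\sqrt{(k+1)!}$. Since the simplex is acyclic, $c=\delta b$ for some $b\in A^k$ of norm $\fil(c)$.

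The operator $W_{r+1}$ vanishes on $C^{r,q}$ for degree reasons. So \eqref{eq:star} gives
\[dW_ru_r=W_{r+1}\delta u_r-W_r\delta u_{r-1},\qquad dW_kb=W_{k+1}c.\]
The first identity telescopes, and $W_0\delta\omega=\omega$. It follows that
\[\omega=d\Big(W_kb-\sum_{r=0}^kW_ru_r\Big).\]
Thus $\omega$ is exact, and by Lemma \ref{lem:whitney} and \eqref{eq:ur},
\[\fil(\omega)\leq\sqrt{k!}\,R^k\fil(c)+B_k\|\omega\|/\sqrt{k+1}.\]
Lemma \ref{lem:compare} now gives the first inequality.

For the second, start with a cocycle $c\in A^{k+1}$, and let $v_r=W_rc\in C^{k-r,r}$. Lemmas \ref{lem:horizontal} and \ref{lem:whitney} give
\[\delta v_0=c,\qquad Dv_r=\delta v_{r+1},\qquad\|v_r\|\leq\sqrt{r!}\,R^r\|c\|.\]
Since $v_{k+2}=0$, the form $\omega=v_{k+1}$ is closed, and hence exact by the above. Put $z_{k+1}=\omega$, and let $y_{k+1}$ be its primitive of least norm. For $r=k,\dots,0$, define $z_r=v_r+\delta y_{r+1}$. Then
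\[Dz_r=\delta(v_{r+1}-z_{r+1})=0,\]
so if $r\geq1$, we can continue by choosing $y_r$ with $Dy_r=z_r$ and $\|y_r\|\leq\|z_r\|/\sqrt r$. We end with $z_0\in A^k$ satisfying $\delta z_0=c$. At each step
\[\frac{\|z_r\|}{\sqrt{r!}}\leq R^r\|c\|+\frac{\|y_{r+1}\|}{\sqrt{r!}},\]
and for $r<k$ the last term is at most $\|z_{r+1}\|/\sqrt{(r+1)!}$. Summing, we find
\[\fil(c)\leq B_k\|c\|+\fil(\omega)/\sqrt{k!},\qquad\|\omega\|\leq\sqrt{(k+1)!}\,R^{k+1}\|c\|.\]
Lemma \ref{lem:compare} gives the second inequality. The last statement holds because $\delta$ has rank $\binom{N-1}{k+1}$ on $A^k$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:bars}}

From now on $f$ is Gaussian, and the ball containing $\dataset$ is centered at the origin. Let $\E_\sigma$ denote the expectation for the density $f_\sigma/w(\sigma)$ on $\R^d$.

\begin{lemma}\label{lem:moments}
If $\dim\sigma=r\geq0$, then $m_\sigma=\E_\sigma x$ satisfies
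\[|m_\sigma|\leq(2r+1)Rh,\qquad \E_\sigma e^{v\cdot(x-m_\sigma)}\leq e^{h^2|v|^2/2}\]
for all $v$. If $h=1$ and $\bar x=\sum a_ix_i$, then
\[p_i(x)\leq a_i\exp\big(x\cdot(x_i-\bar x)+R^2/2\big).\]
\end{lemma}

\begin{proof}
We may take $h=1$. The gradient of \eqref{eq:logf} has mean zero, so $m_\sigma=\sum_{i\in\sigma}x_i-r\,\E_\sigma T$, which gives the first bound. The second derivative in $s$ of $\log\E_\sigma e^{sv\cdot x}$ is the variance of $v\cdot x$ for a density proportional to $e^{sv\cdot x}f_\sigma$. This is at most $|v|^2$ by Proposition \ref{prop:hormander}, which gives the second bound. The last follows from Jensen's inequality, in the form $\sum a_le^{x\cdot x_l-|x_l|^2/2}\geq e^{x\cdot\bar x-R^2/2}$.
\end{proof}

The next lemma is the main use of Theorem \ref{thm:nerve} in this proof.

\begin{lemma}\label{lem:local}
Suppose an open convex set $U$ carries at least half the mass of $f_\sigma$ for each $\sigma$ of dimension $k$ or $k+1$. Then
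\[|L_{k,j}(f,U)-L_{k,j}(f)|\leq\log2+4\log\big((k+2)R^{k+1}\big).\]
\end{lemma}

\begin{proof}
Apply Theorem \ref{thm:nerve} on $U$ and on $\R^d$, and compare $A(U,f)$ with $A(\R^d,f)$ by Lemma \ref{lem:compare}.
\end{proof}

We next relate the spectrum to a barcode, with an error that depends on $N$. The last step of the proof uses the interpretation of bar lengths as non-Archimedean singular values \cite{UZ}.

\begin{lemma}\label{lem:finite}
Let $h=1$, $\phi_i(x)=\log a_i-|x-x_i|^2/2$, and $\phi=\max_i\phi_i$. Then
\[|M_{k,j}(f)-\ell_{k,j}(\phi)|\leq2N^{k+1}\log(2N)+(k+1)\big(\log N+R\sqrt{2\log N}\big).\]
\end{lemma}

\begin{proof}
For $\dim\sigma=r\geq0$, let
\[\phi_\sigma=\phi-\sum_{i\in\sigma}(\phi-\phi_i)=\sum_{i\in\sigma}\phi_i-r\phi.\]
The first expression shows that $\phi_\sigma$ decreases as $\sigma$ grows. The second shows that $\phi_\sigma+|x|^2/2$ is concave. Let $t(\sigma)$ be the maximum of $\phi_\sigma$, attained at $x^*$.

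We first compare $w(\sigma)$ with $e^{t(\sigma)}$. The ratio of $f_\sigma$ to $(2\pi)^{-d/2}e^{\phi_\sigma}$ lies in $[N^{-r},1]$. The integral of the latter function is $\E e^Y$, where $Y=\phi_\sigma(x^*+G)+|G|^2/2$ for a standard Gaussian vector $G$. Strong concavity gives $Y\leq t(\sigma)$, while
\[Y\geq t(\sigma)+\sum_{i\in\sigma}G\cdot(x_i-x^*)-r\max_lG\cdot(x_l-x^*).\]
Since $\E\max_lG\cdot x_l\leq R\sqrt{2\log N}$, Jensen's inequality yields
\[-r\big(\log N+R\sqrt{2\log N}\big)\leq\log w(\sigma)-t(\sigma)\leq0.\]
By Lemma \ref{lem:compare}, we may replace $w$ by $e^t$ at the cost of the second error term.

Next, the complexes $\{t\geq a\}$ have the same barcode as $\phi$. To see this, consider the compact space $\bigcup_\sigma|\sigma|\times\{\phi_\sigma\geq a\}$. It projects onto $\{t\geq a\}$, and the fiber over an interior point of $|\sigma|$ is the convex set $\{\phi_\sigma\geq a\}$. It also projects onto $\{\phi\geq a\}$, and the fiber over $x$ is a cone whose apex is any $i$ with $\phi_i(x)=\phi(x)$. By the Vietoris--Begle theorem, both maps induce isomorphisms on \v{C}ech cohomology. They commute with the inclusions as $a$ varies, and both targets are triangulable, so the barcodes agree.

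Let $n=\binom{N-1}{k+1}$, and order the simplices by decreasing $t$. Multiplying on each side by an invertible upper triangular matrix turns the boundary matrix $\partial_{k+1}$ into a partial permutation matrix \cite{Ba}. This pairs $n$ of the $k$-simplices $\sigma$ with $(k+1)$-simplices $\tau$, and the numbers $t(\sigma)-t(\tau)$ are $\ell_{k,1}(\phi),\dots,\ell_{k,n}(\phi)$. Let $\Theta_m$ be the sum of the $m$ smallest of them. Extending $t$ additively to sets of simplices, we have
\[\Theta_m=\min\{t(J)-t(I):|I|=|J|=m,\ \det\partial_{JI}\neq0\}.\]
Indeed, this is clear for the partial permutation matrix. By the Cauchy--Binet formula, the minimum cannot decrease under the triangular multiplications or their inverses.

Let $e_m$ be the $m$th elementary symmetric function of the positive eigenvalues of $\delta^*\delta$ for the weights $e^t$. Cauchy--Binet also gives
\[e_m=\sum_{|I|=|J|=m}(\det\partial_{JI})^2\,e^{t(I)-t(J)}.\]
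The minors are integers. Their squares sum to $\binom nmN^m$, since all positive eigenvalues for the unweighted simplex equal $N$. Hence $1\leq e_me^{\Theta_m}\leq(2N)^n$. The product $P_m$ of the $m$ largest eigenvalues lies in $[2^{-n}e_m,e_m]$, so $|\log P_m+\Theta_m|\leq n\log(2N)$. Subtracting consecutive values of $m$ proves the lemma for $j\leq n$. For $j>n$, both $M_{k,j}$ and $\ell_{k,j}$ vanish.
\end{proof}

For fixed data with equal weights, the lemma shows that as $h\to0$, the numbers $2h^2M_{k,j}$ tend to the bar lengths of the usual alpha complex, filtered by squared radius.

To remove the dependence on $N$, we choose landmarks in the image of $T$, as in \cite{CC,CD}. Covering the range of a gradient is also the idea behind \cite{ChD}, and the count below is Maurey's sampling argument \cite{Pi}. For $h=1$ and $y=T(z)$, let
\[\phi_y(x)=\psi^c(y)-|x-y|^2/2=\Lambda(z)+y\cdot(x-z)-|x|^2/2,\]
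where $\psi^c(y)=\inf_x(\psi(x)+|x-y|^2/2)$. Note that $\phi_y\leq\psi$ everywhere.

\begin{lemma}\label{lem:net}
Let $h=1$, let $B$ be the closed ball of radius $\rho$ about the origin, and let $\Gamma=\exp(2\rho R+R^2/2)$. For $\epsilon>0$, there is a set $S\subset T(B)$ with
\[|S|\leq2\Gamma^{\lceil32\rho^2R^2/\epsilon^2\rceil},\qquad\psi\leq\max_{y\in S}\phi_y+\epsilon\ \text{ on }B.\]
\end{lemma}

\begin{proof}
Let $\alpha=\epsilon/4\rho$, and let $S\subset T(B)$ be a maximal set with pairwise distances greater than $2\alpha$. Given $x\in B$, choose $y=T(z)\in S$ within $2\alpha$ of $T(x)$, where $z\in B$. By the convexity of $\Lambda$,
\[\psi(x)-\phi_y(x)\leq(T(x)-y)\cdot(x-z)\leq4\alpha\rho=\epsilon.\]

Now let $m=\lceil2R^2/\alpha^2\rceil$. By Chebyshev's inequality, the average of $m$ independent data points drawn with probabilities $p_i(z)$ is within $\alpha$ of $T(z)$ with probability at least $1/2$. By Lemma \ref{lem:moments} we have $p_i\leq\Gamma a_i$ on $B$. So the same event has probability at least $\Gamma^{-m}/2$ when the points are drawn with probabilities $a_i$. These events are disjoint for distinct elements of $S$.
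\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bars}]
Take $h=1$, and apply Lemma \ref{lem:net} with $\rho=(2k+3)R$. Let $n=|S|$, and put
\[\phi=\max_{y\in S}\phi_y,\qquad g=\sum_{y\in S}e^{\beta\phi_y}.\]
By stability on $B$, we have $|\ell_{k,j}(\phi)-\ell_{k,j}(\psi)|\leq2\epsilon$. Up to constant factors, $f^\beta$ and $g$ are both of the form \eqref{eq:kde}, with bandwidth $\beta^{-1/2}$ and with $R\sqrt\beta$ in place of $R$.

In high dimension, almost none of their mass lies in $B$. We therefore enlarge it to the open convex set $U=B+U_0$, where
\[U_0=\Big\{u:\Gamma\sum_ia_i\big(e^{|u\cdot x_i|}-1\big)<\epsilon\Big\}.\]
Let $x\in B$, $u\in U_0$ and $y\in S$. Since $p_i\leq\Gamma a_i$ on $B$, we have
\[\Lambda(x+u)-\Lambda(x)=\log\sum_ip_i(x)e^{u\cdot x_i}\leq\epsilon,\qquad
|u\cdot y|\leq\Gamma\sum_ia_i|u\cdot x_i|\leq\epsilon.\]
So $\psi-\phi_y$ increases by at most $2\epsilon$ from $x$ to $x+u$, and $0\leq\psi-\phi\leq3\epsilon$ on $U$. Thus $f^\beta/g$ lies in $[1/n,e^{3\epsilon\beta}]$ there, and Lemma \ref{lem:compare} gives
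\begin{equation}\label{eq:onU}
|L_{k,j}(f^\beta,U)-L_{k,j}(g,U)|\leq3\epsilon\beta+\log n.
\end{equation}

We check that Lemma \ref{lem:local} applies to both $f^\beta$ and $g$. Let $\sigma$ be a simplex of dimension at most $k+1$ for either one. Lemma \ref{lem:moments} shows that $m_\sigma\in B$. For $\beta\geq2R^2$, it also shows that $s=(x-m_\sigma)\cdot x_i$ satisfies
\[\big(\E_\sigma(e^{|s|}-1)\big)^2\leq\E_\sigma(e^s-e^{-s})^2\leq2(e^{2R^2/\beta}-1)\leq9R^2/\beta.\]
By Markov's inequality, $x-m_\sigma\in U_0$ with probability at least $1/2$, provided that $\beta\geq36\Gamma^2R^2/\epsilon^2$.

Let $\mathcal E=2\log((k+2)(R\sqrt\beta)^{k+1})$. We combine \eqref{eq:onU} with Lemma \ref{lem:local} for $f^\beta$ and $g$, and then apply Theorem \ref{thm:nerve} and Lemma \ref{lem:finite} to $g$. This gives
\begin{multline*}
|L_{k,j}(f^\beta)-\beta\ell_{k,j}(\psi)|\leq5\epsilon\beta+5\mathcal E+2\log2+(k+2)\log n\\
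+2n^{k+1}\log(2n)+(k+1)R\sqrt{2\beta\log n}.
\end{multline*}
Passing from $L$ to $M$ adds one more $\mathcal E$. Now $\log n$ is at most an absolute constant times $(k+1)^3R^6/\epsilon^2$. So if $\beta\geq\exp(C(k+1)^4R^6/\epsilon^2)$ with $C$ large enough, the conditions on $\beta$ above hold, and the total error is at most $6\epsilon\beta$. Replacing $\epsilon$ by $\epsilon/6$ completes the proof.
\end{proof}

\section{Application to noisy point clouds}

We describe how to obtain the soft alpha complex from data, and then prove the last item of Theorem A.

\subsection{Computing the weights}

The algorithm of \cite{CC} draws points $\tilde x$ from $f$ and evaluates $T(\tilde x)$, which involves computing the numbers $p_i(\tilde x)$. The weight $w(\sigma)$ is the expectation of $\prod_{i\in\sigma}p_i(\tilde x)$, so the same samples estimate it without bias. This is inefficient for very small weights. However, $f_\sigma$ is log-concave, so its integral can be found to small relative error by the randomized polynomial-time methods of \cite{LV}.

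\begin{alg}
Given $f$, a degree $k$, and a tolerance $\epsilon$:
\begin{enumerate}
\item Estimate $w(\sigma)$ within a factor of $e^{\pm\epsilon}$ for each $\sigma$ of dimension $k$ or $k+1$.
\item Form the matrix with entries $\delta_{\tau\sigma}\sqrt{w(\tau)/w(\sigma)}$.
\item Return $-2\log s$ for each positive singular value $s$, in decreasing order, followed by zeros.
\end{enumerate}
\end{alg}

By Lemma \ref{lem:compare} and Theorem \ref{thm:nerve}, the $j$th output is within $2\epsilon+2\log((k+2)R^{k+1})$ of $L_{k,j}(f)$. The size of the matrix does not depend on $d$.

\subsection{High-dimensional noise}

We use a Gaussian interpolation of the kind introduced by Kahane \cite{Ka}.

\begin{prop}\label{prop:noise}
Under the hypotheses of item 3 of Theorem A, the weights of an $r$-simplex for $f$ and $f'$ satisfy
\[|\log w'(\sigma)-\log w(\sigma)|\leq r(r+1)\Big(\eta+\tfrac32\gamma e^{(8r+13)R^2}\max_ia_i\Big).\]
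\end{prop}

\begin{proof}
Take $h=1$, and center both balls at the origin. For $0\leq s\leq1$, the points $x_i(s)=(\sqrt{1-s}\,x_i,\sqrt s\,x_i')$ have norm at most $R$, and their Gram matrix $Q(s)$ is affine in $s$. The corresponding weight is $w_s=\E\,\Phi(\zeta)$, where
\[\zeta_i=G\cdot x_i(s)-Q_{ii}(s)/2,\qquad
\Phi(\zeta)=\prod_{i\in\sigma}a_ie^{\zeta_i}\Big/\Big(\sum_la_le^{\zeta_l}\Big)^r.\]
The function $\Phi$ and its derivatives grow at most exponentially, so Gaussian integration by parts gives
\[\frac{d}{ds}\log w_s=\frac12\sum_{i,l}\dot Q_{il}\,\E_\sigma H_{il},\qquad
H_{il}=\frac{\partial_i\partial_l\Phi-1_{i=l}\,\partial_i\Phi}{\Phi}.\]
Here $\E_\sigma$ and the $p_i$ refer to the interpolated cloud. If $\chi$ is the indicator function of $\sigma$, then $\partial_i\Phi=(\chi_i-rp_i)\Phi$, and so
\[H_{il}=1_{i\neq l}\,\chi_i\chi_l-r(\chi_ip_l+p_i\chi_l)+r(r+1)p_ip_l.\]
This matrix is symmetric, its rows sum to zero, and $\sum|H_{il}|\leq4r(r+1)$.

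By hypothesis, $\dot Q_{ii}+\dot Q_{ll}-2\dot Q_{il}=\gamma_i+\gamma_l+\eta_{il}$ for $i\neq l$, where $|\eta_{il}|\leq\eta$. Using the vanishing of the row sums, we obtain
\[\frac{d}{ds}\log w_s=\frac12\sum_i\gamma_i\,\E_\sigma H_{ii}-\frac14\sum_{i\neq l}\eta_{il}\,\E_\sigma H_{il}.\]
The second term is at most $r(r+1)\eta$ in absolute value. For the first, Lemma \ref{lem:moments} with $v=2(x_i-\bar x)$, which has norm at most $4R$, gives
\[\E_\sigma(p_i/a_i)^2\leq\exp\big(R^2+4(2r+1)R^2+8R^2\big)=e^{(8r+13)R^2}.\]
Since $|H_{ii}|\leq2r\chi_ip_i+r(r+1)p_i^2$, it follows that
\[\sum_i\E_\sigma|H_{ii}|\leq3r(r+1)e^{(8r+13)R^2}\max_ia_i.\]
Integrating over $s$ gives the result.
\end{proof}

Item 3 of Theorem A follows from the cases $r=k,k+1$ and Lemma \ref{lem:compare}. Taking $\eta=\gamma=0$ shows that the soft alpha complex depends on the centers only through their pairwise distances. In particular it is unchanged by isometric embeddings, as are the shapes of \cite{CC,CD}.

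Now suppose that $a_i=1/N$ and $x_i'=x_i+\xi_i$, where the $\xi_i$ have independent uniformly random directions, and arbitrary lengths bounded by a fixed multiple of $h$. With high probability, the hypothesis holds for $\gamma_i=|\xi_i|^2/h^2$ and $\eta=O(\sqrt{\log N/d})$, where the constant depends on the radius and the noise bound. With these and $k$ fixed, every $M_{k,j}$ is therefore asymptotically unchanged as $N\to\infty$ and $d/\log N\to\infty$. The barcode does not have this property.

\begin{example}\label{ex:noise}
Let $h=1$ and $b\geq4$, and let $\dataset$ consist of $n$ copies of each of the points $\pm be_0$, with equal weights. Then $\ell_{0,1}(\psi)\geq b^2/2-\log2$. By Remark \ref{rem:two}, $L_{0,1}(f)=b^2/2+O(\log b)$.

Move the $i$th copy of $be_0$ to $be_0+\sqrt5\,be_i$, where $e_0,\dots,e_n$ are orthonormal. Item 3 of Theorem A applies with $\eta=0$, $\gamma=5b^2$ and $R^2=6b^2$. Combining it with item 1, we find that for $n$ large enough,
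\[L_{0,1}(f')=b^2/2+O(\log b).\]

On the other hand, a point of the new convex hull has the form $se_0+\sqrt5\,b\sum q_ie_i$, with $|s|\leq b$, $q_i\geq0$ and $\sum q_i\leq1$. At such a point, the sum of the $p_i$ over the moved centers is at most
\[e^{2bs-5b^2/2}\cdot\frac1n\sum_ie^{5b^2q_i}\leq e^{-b^2/2}\big(1+e^{5b^2}/n\big).\]
The moved centers are at distance $3b$ from $-be_0$. So for $n\geq e^{5b^2}$, the trace of $\nabla^2\Lambda$ is at most $18b^2e^{-b^2/2}<1$. Thus $\log f'$ is concave on the convex hull, and its barcode has no finite bars in any degree. The two clusters are still visible in the spectrum, but not in the super-level sets. This also shows that one cannot take $\beta=1$ in Theorem \ref{thm:bars}, even allowing an error of $o(R^2)$.
\end{example}

\subsection{Further extensions}

Theorem \ref{thm:nerve} covers the kernels of \cite{CC} and \cite{CC2}, but not the cosine kernels of \cite{CD}, for which $f_\sigma$ need not be log-concave. Spherical data can be treated with the ambient Gaussian kernel and $R=\max(1,1/h)$. It would be interesting to find weights that work for the cosine kernel itself.

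Theorem \ref{thm:bars} recovers the lengths of the bars over $\R$, and not their endpoints or torsion. Its bound on $\beta$ is very large, as is the sample size required by Proposition \ref{prop:noise}. Their purpose is to establish independence of the dimension, and we do not know the best possible dependence on $R$ and $\epsilon$.

\end{document}
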